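# When Does Quadratic Stability Make a Projected LQR Gradient Controller Converge? A Sharp Factor π/2 for Diagonal Input Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much quadratic stability a projected policy gradient controller for polytopic linear parameter-varying (LPV) systems needs in order to find the optimal linear quadratic regulator (LQR) gain at a constant parameter. The controller, due to Gießler et al., confines its gain to a box of stabilizing gains that contains all frozen-time optimal gains. We show that, contrary to their convergence theorem, the box can trap the gain at a spurious local minimum. For a diagonal input weight, this cannot happen if the box is quadratically stable after enlargement by the factor $\pi/2$. No smaller factor works for all numbers $m$ of inputs. For $m\le4$, the smallest factor is exactly $m\sin(\pi/2m)$, so a single input requires no enlargement. For every nondiagonal input weight, no finite factor suffices. Finally, for a single input, a quadratically stable box and a constant parameter, the state-dependent version of the controller attains the optimal LQR cost up to an additive constant that does not depend on the initial plant state.

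## I. Introduction

A controller for an LPV system should remain stable while the parameter moves and should perform well when it rests. Gießler, Strehle, Illerhaus, and Hohmann [1] pursue both goals by letting the feedback gain follow the gradient of the frozen-time LQR cost inside a box $\mathcal C$. They treat the two goals separately. A linear matrix inequality (LMI) on $\mathcal C$ gives quadratic stability. Convergence to the optimal gain is asserted whenever $\mathcal C$ consists of stabilizing gains and contains the optimum in its interior [1, Thms. 3 and 5].

The second assertion overlooks that a trajectory can stay in the interior of $\mathcal C$ and still converge to its boundary. Since the LQR cost is nonconvex, a constraint that is inactive at the optimum can create local minima elsewhere. This leads to the question studied here: *does the LMI that protects the plant against fast parameter variations also protect the gradient flow against such minima?* The answer depends on the number of inputs and on whether the input weight is diagonal.

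### A. Literature Review

Without constraints, the LQR cost has a single stationary point and gradient methods converge to it, although the cost is neither quasiconvex nor star-convex [2], [3]. Output feedback and sparsity constraints can produce several local minima or many connected components [4], [5]. Constrained policy classes have no suboptimal stationary points if they are closed under policy improvement [6], which a box need not be. For gain-scheduled LQR in discrete time, Shakeri, Baranyi, and Mesbahi [7] obtain star-convexity from a bound on a covariance mismatch ratio. Evaluating this ratio requires the minimizer, and they leave an a priori bound open.

The closest idea is the use of positive realness to exclude stationary points. It appears in single-loop $H_2$ controller tuning [8] and in system identification [9]. For $m=1$, our Proposition 2 is an LQR counterpart of these arguments.

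For several inputs, we pass from quadratic stability to the multivariable circle criterion [10]. The two are not equivalent in general [11]. The matrix cube theorem of Ben-Tal and Nemirovski [12] bounds the loss by $\pi/2$, and this constant is optimal for matrix cubes [13]. To our knowledge, these results have not been connected with the LQR landscape, and they do not show that any loss is necessary there.

### B. Contributions

Throughout, the box consists of stabilizing gains and contains the optimal gains in its interior.

1. For a diagonal input weight, we prove that quadratic stability of the box enlarged by $\pi/2$ makes the optimal gain the only constrained stationary point. The controller then converges to it for every constant parameter. For $m\le4$, the factor $m\sin(\pi/2m)$ suffices (Theorem 1).
2. We construct plants that trap the controller for every factor below $m\sin(\pi/2m)$, and for every finite factor if the input weight is nondiagonal (Theorem 2). The threshold for diagonal weights is thus exact for $m\le4$ and as $m\to\infty$. For $m\ge5$, we determine it only to within 1.7%.
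3. For one input, a quadratically stable box and a constant parameter, we bound the excess cost incurred by the state-dependent controller of [1], uniformly in the initial plant state (Theorem 3).
4. We give a third-order LPV system for which the box constructed as in [1] contradicts [1, Thms. 3 and 5].

### C. Paper Organization

Section II collects the tools, and Section III states the problem. Section IV contains the main results. Section V presents the LPV example, and Section VI concludes.

### D. Notation

We write $e_j$ for the unit vectors, $\mathbf 1$ for the vector of ones, $\mathrm i$ for the imaginary unit, and $a^{\mathsf H}$ for the conjugate transpose. Matrices carry the inner product $\langle E,F\rangle=\operatorname{tr}(E^\top F)$. The derivative of $P_K$ in the direction $E$ is $\mathrm dP_K[E]$. We set
$$
\theta_m=m\sin\frac{\pi}{2m},\qquad 
\bar\theta_m=\begin{cases}\theta_m,&m\le4,\\ \pi/2,&m\ge5.\end{cases}
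$$
Thus $\theta_1=1$, $\theta_2=\sqrt2$, $\theta_3=3/2$, and $\theta_m\uparrow\pi/2$.

## II. Preliminaries

### A. LPV Systems and the LQR Cost

Consider the system
$$
\dot x=A(\rho(t))x+Bu,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m, \tag{1}
$$
where $A$ is affine and $\rho(t)$ is piecewise continuous with values in a compact convex polytope $\mathcal P$.

**Assumption 1.** The weights satisfy $Q\succeq0$ and $R\succ0$. For each $\rho\in\mathcal P$, $(A(\rho),B)$ is stabilizable and $(A(\rho),\sqrt Q)$ is detectable.

We suppress the dependence on $\rho$ when it is fixed. If $A_K=A(\rho)-BK$ is Hurwitz, the LQR cost is $f(K)=\operatorname{tr}P_K$, where
$$
A_K^\top P_K+P_KA_K+Q+K^\top RK=0 .
$$
The optimal gain is $K^*=K_\rho^*=R^{-1}B^\top P^*$, where $P^*$ is the stabilizing solution of the algebraic Riccati equation. Put $\Delta=K-K^*$ and $\Pi_K=P_K-P^*$. Subtracting the two equations gives
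$$
A_K^\top\Pi_K+\Pi_KA_K+\Delta^\top R\Delta=0 . \tag{2}
$$
Hence, along $\dot x=A_Kx$ with $x(0)=x_0$,
$$
x_0^\top\Pi_Kx_0=\int_0^\infty(\Delta x)^\top R\,\Delta x\,\mathrm dt . \tag{3}
$$

### B. Scalings for Rank-One Perturbations

**Lemma 1.** *Let $S=S^\top$ and $p_j,q_j\in\mathbb R^n$, $j=1,\dots,m$, satisfy*
$$
\xi^\top S\xi>\bar\theta_m\sum_j|p_j^\top\xi|\,|q_j^\top\xi|\qquad\text{for all }\xi\ne0 . \tag{4}
$$
*Then there are $\tau_j>0$ with $S\succ\frac12\sum_j\big(\tau_j^{-1}p_jp_j^\top+\tau_jq_jq_j^\top\big)$.*

With the constant $\pi/2$, this is the rank-two case of the matrix cube theorem [12]. The Appendix gives a proof that also covers the smaller constants for $m\le4$.

### C. Gradient-Like Curves

**Proposition 1** ([14, Thm. 2.2]). *Let $V$ be real analytic on $\mathbb R^N$, and let $z(t)$, $t\ge0$, be a bounded $C^1$ curve. Suppose that $\dot V\le-c\|\nabla V\|\|\dot z\|$ along the curve for some $c>0$, and that $\dot V=0$ implies $\dot z=0$. Then $z(t)$ converges.*

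## III. Problem Formulation and Approach

Fix a center $K^c\in\mathbb R^{m\times n}$ and half-widths $W_{ij}>0$. For $\theta>0$, let
$$
\mathcal C_\theta=\{K:\ |K_{ij}-K^c_{ij}|\le\theta W_{ij}\ \text{for all }i,j\},\qquad \mathcal C=\mathcal C_1 .
$$
The next assumption is Assumption 3 of [1].

**Assumption 2.** For each $\rho\in\mathcal P$, we have $K_\rho^*\in\operatorname{int}\mathcal C$, and $A(\rho)-BK$ is Hurwitz for all $K\in\mathcal C$.

Assumptions 1 and 2 are in force from now on.

**Definition 1** (Dynamic controller [1]). Let $\alpha>0$, $\beta\in\{0,1\}$, and $U(x,K)=f(K)+\beta x^\top P_Kx$, evaluated at the current parameter. The controller is
$$
u=-Kx,\qquad \dot K_{ij}=-\alpha\,\mu_{ij}(K_{ij})\frac{\partial U}{\partial K_{ij}},\qquad K(0)\in\operatorname{int}\mathcal C, \tag{5}
$$
where
$$
\mu_{ij}(k)=\frac{W_{ij}^2-(k-K^c_{ij})^2}{W_{ij}^2-(k-K^c_{ij})^2+W_{ij}} .
$$

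The case $\beta=0$ is the basic controller of [1], and $\beta=1$ is its state-dependent modification. In [1], the projection is written as $M=I-J_g^\top(2\operatorname{diag}g+J_gJ_g^\top)^{-1}J_g$, where $g\ge0$ lists the faces of the box and $J_g$ is its Jacobian. The matrix inversion lemma gives $M^{-1}=I+J_g^\top(2\operatorname{diag}g)^{-1}J_g$, so $M$ is diagonal with entries $\mu_{ij}$.

Since $\mu_{ij}$ vanishes on the corresponding faces, $K(t)$ stays in $\operatorname{int}\mathcal C$, and solutions exist for all $t\ge0$. For constant $\rho$,
$$
\dot U=-\beta x^\top(Q+K^\top RK)x-\alpha\sum_{i,j}\mu_{ij}\Big(\frac{\partial U}{\partial K_{ij}}\Big)^2\le0 . \tag{6}
$$

We call the controller *globally convergent* if $(x,K)\to(0,K^*_\rho)$ for every constant $\rho\in\mathcal P$, all $\alpha$ and $\beta$, and all initial states in $\mathbb R^n\times\operatorname{int}\mathcal C$. A gain $K\in\mathcal C$ is a *Karush–Kuhn–Tucker (KKT) point* if $\langle\nabla f(K),K'-K\rangle\ge0$ for all $K'\in\mathcal C$.

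**Definition 2.** Condition $\mathrm{QS}(\theta)$ holds if there is an $X\succ0$ with
$$
(A(\rho)-BK)^\top X+X(A(\rho)-BK)\prec0\qquad\text{for all }\rho\in\mathcal P,\ K\in\mathcal C_\theta. \tag{7}
$$

It suffices to check (7) at the vertices. Condition $\mathrm{QS}(1)$ is the stability LMI of [1, Thm. 2].

**Objective 1.** Given $R$, find the infimum $\vartheta(R)$ of all $\theta$ for which $\mathrm{QS}(\theta)$ implies global convergence, for plants of every order and all $Q$ and $\mathcal C$ satisfying Assumptions 1 and 2. If there is no such $\theta$, set $\vartheta(R)=\infty$.

Our approach is to move each row of $K$ toward the corresponding row of $K^*$ at its own speed. Such a motion stays in the box, and the scalings of Lemma 1 supply speeds for which the cost decreases.

## IV. Convergence and Optimality Analysis

### A. Descent Directions from Quadratic Stability

**Proposition 2.** *Let $R$ be diagonal, let $\mathrm{QS}(\kappa\bar\theta_m)$ hold with $\kappa>1$, and put $\gamma=(\kappa^2-1)/(\kappa^2+1)$. For each $\rho\in\mathcal P$ and $K\in\mathcal C$, there is a diagonal matrix $\Lambda$ with smallest diagonal entry $1$ such that*
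$$
\mathrm dP_K[\Lambda\Delta]\succeq\gamma\,\Pi_K . \tag{8}
$$

*Proof.* Put $\theta=\kappa\bar\theta_m$, take $X$ from (7), and define
$$
\bar A=A(\rho)-\tfrac12B(K+K^*),\qquad S=-(\bar A^\top X+X\bar A),\qquad p_i=XBe_i .
$$
For $\sigma\in\{\pm1\}^m$, the gain $\frac12(K+K^*)+\frac\theta2\operatorname{diag}(\sigma)\Delta$ has entries
$$
\tfrac{1+\theta\sigma_i}{2}K_{ij}+\tfrac{1-\theta\sigma_i}{2}K^*_{ij}.
$$
The two coefficients sum to $1$, and their absolute values sum to $\theta$. This gain therefore lies in $\mathcal C_\theta$. Applying (7) for all $\sigma$ gives $\xi^\top S\xi>\theta\sum_i|p_i^\top\xi|\,|(\Delta\xi)_i|$ for $\xi\ne0$. Lemma 1 with $q_i=\kappa\Delta^\top e_i$ yields $T=\operatorname{diag}(\tau)\succ0$ with
$$
\xi^\top S\xi\ge\tfrac12\sum_i\big(\tau_i^{-1}(p_i^\top\xi)^2+\kappa^2\tau_i(\Delta\xi)_i^2\big). \tag{9}
$$
Set $\Lambda=cT^{-1}R$, with $c>0$ chosen so that the smallest diagonal entry is $1$.

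Fix $x_0$. For small $|s|$, let $x_s(t)$ be the trajectory from $x_0$ under the constant gain $K+s\Lambda\Delta$, and let $y_s=(I+s\Lambda)\Delta x_s$. At $s=0$, write
$$
y=y_s,\qquad \xi=\partial_sx_s,\qquad v=\partial_sy_s,\qquad w=\Lambda y .
$$
All these signals decay exponentially, and differentiating (3) gives
$$
x_0^\top\,\mathrm dP_K[\Lambda\Delta]\,x_0=2\int_0^\infty v^\top Ry\,\mathrm dt . \tag{10}
$$
Moreover, $\Delta\xi=v-w$, $\xi(0)=0$, and
$$
\dot\xi=A_K\xi-Bw=\bar A\xi-\tfrac12B(v+w).
$$
Using (9) and completing squares, we obtain
$$
\begin{aligned}
\frac{\mathrm d}{\mathrm dt}\,\xi^\top X\xi&=-\xi^\top S\xi-\sum_i(p_i^\top\xi)(v_i+w_i)\\
&\le\tfrac12\sum_i\tau_i\big((v_i+w_i)^2-\kappa^2(v_i-w_i)^2\big).
\end{aligned}
$$
The left-hand side integrates to zero over $[0,\infty)$. Expanding the right-hand side therefore gives
$$
2\int_0^\infty v^\top Tw\,\mathrm dt\ \ge\ \gamma\int_0^\infty\big(v^\top Tv+w^\top Tw\big)\,\mathrm dt .
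$$
Now $Tw=cRy$, and $w^\top Tw=c\,y^\top\Lambda Ry\ge c\,y^\top Ry$. Hence (10) is at least $\gamma\int_0^\infty y^\top Ry\,\mathrm dt=\gamma\,x_0^\top\Pi_Kx_0$. ∎

### B. Convergence of the Dynamic Controller

The flow (5) has equilibria that are not KKT points, such as some vertices of $\mathcal C$. The next lemma shows that interior trajectories do not converge to them.

**Lemma 2.** *Let $\mathrm{QS}(1)$ hold and let $\rho$ be constant. Then every closed-loop trajectory converges to $(0,K_\infty)$, where $K_\infty$ is a KKT point.*

*Proof.* By (7), $x\to0$. Substitute $K_{ij}=K^c_{ij}+W_{ij}\sin\phi_{ij}$ with $|\phi_{ij}|<\pi/2$. The function $V=U+x^\top Xx$ extends to a real analytic function of $z=(x,\phi)$ on the whole space, and (5) becomes
$$
\dot\phi_{ij}=-\frac{\alpha}{W_{ij}(1+W_{ij}\cos^2\phi_{ij})}\,\frac{\partial V}{\partial\phi_{ij}} .
$$
Let $\chi=\|x\|+\|\nabla_\phi V\|$. By (6) and (7), $\dot V\le-c_1\chi^2$ for some $c_1>0$. Both $\|\nabla V\|$ and $\|\dot z\|$ are at most $c_2\chi$ for some $c_2$. Proposition 1 shows that $K(t)$ has a limit $K_\infty$.

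Suppose that $\partial f/\partial K_{ij}>0$ at $K_\infty$. Then eventually $\dot K_{ij}\le-c_3\mu_{ij}(K_{ij})<0$ for some $c_3>0$. Convergence forces $\mu_{ij}$ to vanish at the limit, so the limit is an endpoint of the interval for $K_{ij}$. It is the lower endpoint, because $K_{ij}$ eventually decreases. In the same way, a negative partial derivative forces the upper endpoint. These are the KKT conditions for a box. ∎

**Theorem 1.** *Let $R$ be diagonal and let $\mathrm{QS}(\bar\theta_m)$ hold. Then, for every $\rho\in\mathcal P$, $K^*_\rho$ is the only KKT point of $f$ on $\mathcal C$, and the controller is globally convergent. Moreover, $x(t)$ decays exponentially under arbitrary parameter variations.*

*Proof.* The last claim follows from (7), since $K(t)\in\mathcal C\subseteq\mathcal C_{\bar\theta_m}$.

The inequality (7) is strict on a compact set, so $\mathrm{QS}(\kappa\bar\theta_m)$ holds for some $\kappa>1$. Let $K\in\mathcal C\setminus\{K^*\}$, and take $\Lambda$ from Proposition 2. By (2), $\Pi_K\succeq0$ and $\Pi_K\neq0$. The trace of (8) gives
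$$
\langle\nabla f(K),\Lambda\Delta\rangle\ge\gamma\operatorname{tr}\Pi_K>0 .
$$
For small $s>0$, each entry of $K-s\Lambda\Delta$ lies between the corresponding entries of $K$ and $K^*$. Thus $K-s\Lambda\Delta\in\mathcal C$, and $K$ is not a KKT point. Lemma 2 completes the proof. ∎

**Remark 1.** For $m=1$, Theorem 1 needs only the LMI already imposed in [1]. The simulation example of [1] has one input and is reported to satisfy this LMI, so its convergence is covered.

### C. Sharpness of the Enlargement Factor

We first record a sufficient condition for a trap.

**Lemma 3.** *Fix $\rho$. Let $h$ be a continuous function of $K$, and let $\bar K\in\operatorname{int}\mathcal C$. Suppose that $h(\bar K)<0<h(K^*)$ and*
$$
f(K)>f(\bar K)\qquad\text{for all }K\in\mathcal C\text{ with }h(K)=0 . \tag{11}
$$
*Then $f$ has a local minimizer on $\mathcal C$ other than $K^*$. For all $\alpha$ and $\beta$, and all initial states in a fixed neighborhood of $(0,\bar K)$, we have $h(K(t))<0$ for all $t\ge0$.*

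*Proof.* By compactness, the minimum $f_0$ of $f$ on $\mathcal C\cap\{h=0\}$ exceeds $f(\bar K)$. A minimizer of $f$ on $\mathcal C\cap\{h\le0\}$ therefore satisfies $h<0$ and is a local minimizer on $\mathcal C$. Near $(0,\bar K)$, we have $U<f_0$ and $h<0$. Since $f\le U$ and $U$ is nonincreasing by (6), the trajectory never reaches $\{h=0\}$. ∎

The next lemma reduces the construction of a trap to a condition at a single frequency. It adds a lightly damped oscillator whose response dominates the cost.

**Lemma 4.** *Let $F\in\mathbb R^{n_0\times n_0}$, $G\in\mathbb R^{n_0\times m}$, $C\in\mathbb R^{m\times n_0}$, and $F(k)=F-G\operatorname{diag}(k)C$. Suppose that:*

*(a) $F(k)$ is Hurwitz for $k\in[0,1]^m$, and $F(k)+F(k)^\top\prec0$ whenever $|k_j-\frac12|\le\frac\theta2$ for all $j$.*

*(b) For some $\Omega\in\mathbb R$ and $a\in\mathbb C^m$, the matrix $H=I-C(\mathrm i\Omega I-F(\mathbf 1))^{-1}G$ satisfies*
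$$
\operatorname{Re}\big(a^{\mathsf H}RHe_j\,a_j\big)<0,\qquad j=1,\dots,m .
$$

*Then there are a time-invariant plant of order $n=m+n_0+2$, a weight $Q\succ0$, and a box that satisfy Assumptions 1 and 2, $\mathrm{QS}(\theta)$, and the hypotheses of Lemma 3.*

*Proof.* *Step 1: The plant.* Put $L=C(\mathrm i\Omega I-F)^{-1}G$, so that $H=(I+L)^{-1}$, and let $g=(I+L)a$. Take the state $x=(y,z,d)\in\mathbb R^m\times\mathbb R^{n_0}\times\mathbb C$, with $\mathbb C$ identified with $\mathbb R^2$. Write $\tilde y=y-Cz-\operatorname{Re}(gd)$. For $\delta>0$, the equations
$$
\dot{\tilde y}=-\tilde y,\qquad \dot z=Fz+Gu,\qquad \dot d=(\mathrm i\Omega-\delta)d
$$
define a system $\dot x=A_*x+Bu$ with $A_*$ Hurwitz.

Let $A_*^\top P_0+P_0A_*=-I$. For small $\eta>0$, set
$$
K^*=\eta R^{-1}B^\top P_0,\qquad Q=\eta I-K^{*\top}RK^*\succ0,\qquad A=A_*+BK^* .
$$
Then $\eta P_0$ is the stabilizing Riccati solution for $(A,B,Q,R)$, and $K^*$ is the optimal gain.

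*Step 2: Stability.* Let $K(k)=K^*+[\operatorname{diag}(k)\ \ 0]$. Under this gain, $\tilde y$ and $d$ decay autonomously, and
$$
\dot z=F(k)z-G\operatorname{diag}(k)\big(\tilde y+\operatorname{Re}(gd)\big).
$$
By (a), $K(k)$ is stabilizing for $k\in[0,1]^m$. For large $N$, the function $\|z\|^2+N(\|\tilde y\|^2+|d|^2)$ is a strict Lyapunov function for all $k$ with $|k_j-\frac12|\le\frac\theta2$.

*Step 3: The cost.* For $k\in[0,1]^m$, the signal $\Delta x=\operatorname{diag}(k)y$ is the sum of a forced response $\operatorname{Re}(\hat u_\delta(k)d)$ and a transient. For unit initial states, the $L_2$ norm of the transient is bounded uniformly in $k$ and in small $\delta$. As $\delta\to0$, $\hat u_\delta(k)$ converges uniformly to the solution $\hat u(k)$ of
$$
\hat u=\operatorname{diag}(k)(g-L\hat u). \tag{12}
$$
Sum (3) over the unit vectors. The forced responses for $d(0)=1$ and $d(0)=\mathrm i$ together contribute $\hat u_\delta^{\mathsf H}R\hat u_\delta/(2\delta)$, and all other terms are $O(\delta^{-1/2})$. Thus, uniformly on $[0,1]^m$,
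$$
2\delta\big(f(K(k))-f(K^*)\big)\to\varphi(k):=\hat u(k)^{\mathsf H}R\,\hat u(k). \tag{13}
$$

*Step 4: The trap.* Equation (12) gives $\hat u(\mathbf 1)=a$ and $\partial_j\hat u(\mathbf 1)=He_ja_j$. By (b), all partial derivatives of $\varphi$ at $\mathbf 1$ are negative. Hence there is an $r\in(0,1)$ such that $\varphi(k)>\varphi(\mathbf 1)$ for all $k\in[0,1]^m$ with $\|k-\mathbf 1\|=r$. By (13), the same holds for $f(K(k))$ once $\delta$ is small. Fix such a $\delta$, and put
$$
\mathcal C=K([0,1]^m)+[-\varepsilon,\varepsilon]^{m\times n},\qquad \bar K=K(\mathbf 1),\qquad h(K)=\|K-\bar K\|_F-r .
$$
Both $K^*$ and $\bar K$ lie in $\operatorname{int}\mathcal C$, and $h(K^*)=\sqrt m-r>0$. The Hurwitz property, (7) and (11) hold for $\varepsilon=0$. They are open conditions imposed on compact sets, so they persist for small $\varepsilon>0$. ∎

**Theorem 2.** *Let $R\succ0$ and $\theta>0$. Suppose that either*

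*(i) $R$ is diagonal and $\theta<\theta_m$, or*

*(ii) $R$ is not diagonal.*

*Then there are a time-invariant plant of order at most $m+4$, a weight $Q\succ0$, and a box satisfying Assumptions 1 and 2 and $\mathrm{QS}(\theta)$ for which $f$ has a nonoptimal local minimizer on $\mathcal C$. From a nonempty open set of initial states, $K(t)$ stays bounded away from $K^*$ for all $\alpha$ and $\beta$.*

*Proof.* By Lemmas 3 and 4, it suffices to verify (a) and (b).

*Case (i).* Replacing $(G,C,a)$ by $(GR^{1/2},R^{-1/2}C,R^{-1/2}a)$ turns an example for the weight $I$ into one for the diagonal weight $R$. We may therefore assume $R=I$. Choose $\ell$ with $2<\ell<2\theta_m/\theta$, and let
$$
J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad c_j=\begin{bmatrix}\cos\frac{j\pi}{2m}\\[2pt] \sin\frac{j\pi}{2m}\end{bmatrix},
$$
$$
F(k)=-I+\omega J+\frac{2\ell}{m}\sum_{j=1}^m\big(k_j-\tfrac12\big)Jc_jc_j^\top .
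$$
Here $C$ has the rows $c_j^\top$, and $G=-\frac{2\ell}mJC^\top$.

The trace of $F(k)$ is $-2$, and its determinant is $\omega^2+O(\omega)$. Thus $F(k)$ is Hurwitz on $[0,1]^m$ for large $\omega$. For $z=(\cos\psi,\sin\psi)^\top$ and $|k_j-\frac12|\le\frac\theta2$,
$$
z^\top F(k)z\le-1+\frac{\ell\theta}{2m}\sum_{j=1}^m\Big|\sin\Big(2\psi-\frac{j\pi}m\Big)\Big| .
$$
As a function of $2\psi$, the sum has period $\pi/m$. On $[0,\pi/m]$, it equals $\cos(2\psi-\frac\pi{2m})/\sin\frac\pi{2m}$. Hence $z^\top F(k)z\le-1+\ell\theta/(2\theta_m)<0$, which proves (a).

For (b), let $\nu=(1,-\mathrm i)^\top/\sqrt2$, so that $J\nu=\mathrm i\nu$ and $\nu^{\mathsf H}J=\mathrm i\nu^{\mathsf H}$. Take $a=C\nu$ and $\Omega=\omega+\ell/2-1$. Then $|a_j|^2=1/2$ for every $j$.

In the orthonormal basis $(\nu,\bar\nu)$, the first diagonal entry of $\mathrm i\Omega I-F(\mathbf 1)$ is $1-\mathrm i$. The second is $2\mathrm i\omega+O(1)$, and the off-diagonal entries do not depend on $\omega$. As $\omega\to\infty$, the inverse therefore tends to $\nu\nu^{\mathsf H}/(1-\mathrm i)$, and
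$$
H\to I+\frac\ell m(\mathrm i-1)\,aa^{\mathsf H},\qquad 
\operatorname{Re}\big(a^{\mathsf H}He_j\,a_j\big)\to\frac12\Big(1-\frac\ell2\Big)<0 .
$$
Thus (b) holds for large $\omega$.

*Case (ii).* After relabeling the inputs, $R_{12}\ne0$. Choose $a\in\mathbb R^m$ with $a_j=1$ for $j\neq2$ and with $a_2\ne0$ such that $(Ra)_1<0$. For $b\in\mathbb R^m$ with $b_1=0$, take
$$
n_0=1,\qquad F=-1,\qquad C=e_1,\qquad G=-b^\top,\qquad\Omega=0 .
$$
Then $F(k)=-1$ for all $k$, so (a) holds for every $\theta$. Also $H=I+e_1b^\top$, and
$$
a^\top RHe_j\,a_j=\big((Ra)_j+(Ra)_1b_j\big)a_j .
$$
This is negative for $j=1$. For each $j\ge2$, it is made negative by the choice of $b_j$. ∎

Theorems 1 and 2 give the following answer to Objective 1.

**Corollary 1.** *If $R$ is diagonal, then*
$$
m\sin\frac\pi{2m}\le\vartheta(R)\le\frac\pi2,
$$
*with equality on the left for $m\le4$. If $R$ is not diagonal, then $\vartheta(R)=\infty$.*

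**Remark 2.** The traps rest on strict inequalities. They survive small perturbations of $(A,B)$, including perturbations that make the plant controllable. The obstruction in case (ii) is avoided by using $R^{1/2}u$ as the input, that is, by imposing the box on $R^{1/2}K$.

### D. Cost Incurred by the State-Dependent Controller

Inequality (8) holds for each initial plant state separately. For $m=1$, we also have $\Lambda=1$. These two facts give a bound on the cost paid while the gain adapts. Dropping the row index, define the Bregman distance of the flow (5), in the sense of [15], by
$$
\Phi(K)=\sum_{j=1}^n\int_{K_j^*}^{K_j}\frac{k-K_j^*}{\mu_j(k)}\,\mathrm dk\ \ge0 .
$$

**Theorem 3.** *Let $m=1$ and $\beta=1$, and let $\rho$ be constant. Suppose that $\mathrm{QS}(1)$ holds, so that $\mathrm{QS}(\kappa)$ holds for some $\kappa>1$. Put $\gamma=(\kappa^2-1)/(\kappa^2+1)$ and $\lambda=\max_{K\in\mathcal C}(-\operatorname{tr}A_K)$. Then, for every $x(0)=x_0$,*
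$$
\int_0^\infty\big(x^\top Qx+u^\top Ru\big)\,\mathrm dt\ \le\ x_0^\top P^*x_0+\frac{2\lambda}{\alpha\gamma}\,\Phi(K(0)).
$$

*Proof.* By (5) and (8),
$$
\dot\Phi=-\alpha\big(\operatorname{tr}\mathrm dP_K[\Delta]+x^\top\mathrm dP_K[\Delta]\,x\big)\le-\alpha\gamma\,x^\top\Pi_Kx .
$$
Next, replace $\Delta^\top R\Delta$ in (2) by $N_\epsilon=\Delta^\top R\Delta+\epsilon I$, and denote the solution by $\Pi_\epsilon\succ0$. Multiplying the equation by $\Pi_\epsilon^{-1}$ and taking the trace gives $\operatorname{tr}(\Pi_\epsilon^{-1}N_\epsilon)=-2\operatorname{tr}A_K\le2\lambda$. Hence $N_\epsilon\preceq2\lambda\Pi_\epsilon$, and letting $\epsilon\to0$ yields $\Delta^\top R\Delta\preceq2\lambda\Pi_K$.

Since $x\to0$, the Riccati equation shows that the incurred cost equals
$$
x_0^\top P^*x_0+\int_0^\infty x^\top\Delta^\top R\Delta\,x\,\mathrm dt .
$$
The integrand is at most $-2\lambda\dot\Phi/(\alpha\gamma)$, and $\Phi\ge0$. ∎

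**Remark 3.** For $\beta=0$ and $K(0)\ne K^*$, the excess cost is a nonzero quadratic form in $x_0$ and is therefore unbounded. Theorem 3 thus identifies a benefit of feeding the plant state into the gain dynamics.

## V. Numerical Example

The boxes in Theorem 2 were chosen freely. We now show that a trap also occurs for the box prescribed in [1, Prop. 6 and Rem. 4], namely the bounding box of $\{K_\rho^*:\rho\in\mathcal P\}$ enlarged by a small margin $\varepsilon$. Consider
$$
A(\rho)=\begin{bmatrix}-20&1&0\\-26\rho&21&26\\0&\rho-40&-20\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\\0\end{bmatrix},\qquad \mathcal P=[20,520],
$$
with $R=1$ and $Q=\eta I$. We first compute at $\eta=0$, where closed forms are available, and then pass to $\eta>0$, as Assumption 1 requires.

For constant $\rho$, the variables $p=\rho x_1-x_3$ and $q=2x_2-p$ satisfy $\dot p=20q$ and $\dot q=q-31p+2u$. Therefore
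$$
\frac{\mathrm d}{\mathrm dt}\Big(\frac{31}{40}p^2+\frac12q^2\Big)=(u+q)^2-u^2 .
$$
This quadratic form solves the Riccati equation and gives the feedback $u=-q$, that is, $K^*_\rho=[-\rho\ \ 2\ \ 1]$. For $\rho,\sigma\in\mathcal P$, the characteristic polynomial of $A(\rho)-BK^*_\sigma$ is
$$
(s+20)(s^2+s+620+\rho-\sigma).
$$
It is Hurwitz because $|\rho-\sigma|\le500$. The Riccati solution above is thus the stabilizing one, and every optimal gain stabilizes every frozen-time plant.

Now fix $\rho=20$ and write $\sigma=20+r$. The first row of $(sI-A(20)+BK^*_\sigma)^{-1}$ is
$$
\frac{[\,s^2+s+120\quad s+20\quad 25\,]}{(s+20)(s^2+s+620-r)} .
$$
By (3), the excess cost is $r^2$ times the squared $H_2$ norm of this row. The standard formula for third-order transfer functions gives
$$
f(K^*_\sigma)-f(K^*_{20})=\frac{r^2}{2(1040-r)}\left(402-r+\frac{64785}{4(620-r)}\right).
$$
This value exceeds $9280$ at $r=300$ and is below $8558$ at $r=500$.

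The stabilizing Riccati solution depends continuously on $(\rho,\eta)$. As $\eta,\varepsilon\to0$, the prescribed box therefore shrinks to the segment $[-520,-20]\times\{2\}\times\{1\}$. For all sufficiently small $\eta,\varepsilon>0$, Assumptions 1 and 2 hold, and Lemma 3 applies with $\bar K=K^*_{520}$ and $h(K)=K_1+320$.

Suppose that the controller starts at the optimal gain for $\rho=520$ and that the parameter then switches permanently to $\rho=20$. For every learning rate, $K_1(t)$ remains below $-320$, whereas its optimal value is close to $-20$. This holds for all $x_0$ if $\beta=0$, and for all small $x_0$ if $\beta=1$. Hence [1, Thms. 3 and 5] are false as stated. By Theorem 1, this box must fail $\mathrm{QS}(1)$.

## VI. Conclusion

A box of stabilizing gains around the LQR optimum can contain spurious local minima. For diagonal input weights, quadratic stability removes them once the box is enlarged by a factor that is $1$ for one input and at most $\pi/2$ in general. This factor is exact for up to four inputs and in the limit of many inputs. For nondiagonal weights, no enlargement suffices. These thresholds are worst-case values over all plants, and our optimality statements concern constant parameters. The exact threshold for each fixed $m\ge5$ is not determined here.

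## Appendix: Proof of Lemma 1

The symmetric matrices that strictly dominate $\frac12\sum_j(\tau_j^{-1}p_jp_j^\top+\tau_jq_jq_j^\top)$ for some $\tau_j>0$ form an open convex set. This set is invariant under adding positive semidefinite matrices. Suppose that it does not contain $S$. Separating and then taking the infimum over $\tau$, we obtain $Z\succeq0$ with $\operatorname{tr}Z=1$ and
$$
\operatorname{tr}(SZ)\le\sum_j\sqrt{p_j^\top Zp_j\;q_j^\top Zq_j}. \tag{14}
$$
We show that (14) contradicts (4).

*Case $m\ge5$.* We follow [12]. Centered jointly Gaussian variables with standard deviations $s_1,s_2$ and correlation $r$ satisfy
$$
\mathbb E|g_1g_2|=\tfrac2\pi s_1s_2\big(\sqrt{1-r^2}+r\arcsin r\big)\ge\tfrac2\pi s_1s_2 .
$$
Taking the expectation of (4) for $\xi\sim\mathcal N(0,Z)$ contradicts (14).

*Case $m\le4$.* We first reduce the rank of $Z$ as in [16]. Let $\mathcal I$ index the nonzero terms on the right of (14), and put $t_j^2=p_j^\top Zp_j/q_j^\top Zq_j$ with $t_j>0$ for $j\in\mathcal I$. Consider the compact convex set
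$$
\{Z'\succeq0:\ \operatorname{tr}Z'=1,\ \ p_j^\top Z'p_j=t_j^2\,q_j^\top Z'q_j\ \text{ for }j\in\mathcal I\}.
$$
The linear function $\sum_{j\in\mathcal I}t_jq_j^\top Z'q_j-\operatorname{tr}(SZ')$ is nonnegative at $Z$, hence at some extreme point. That extreme point also satisfies (14).

Its rank is at most two. Otherwise, the symmetric matrices supported on its range would form a space of dimension at least $6>m+1$. A nonzero element of this space would preserve all equality constraints, which contradicts extremality.

We may thus assume $Z=\operatorname{Re}(\zeta\zeta^{\mathsf H})$ with $\zeta\in\mathbb C^n\setminus\{0\}$. With $z_j=(p_j^\top\zeta)(q_j^\top\zeta)$, inequality (14) reads $\operatorname{tr}(SZ)\le\sum_j|z_j|$. Apply (4) to the real and imaginary parts of $e^{\mathrm i\psi/2}\zeta$ and add the results. The triangle inequality gives
$$
\operatorname{tr}(SZ)>\theta_m\,h(\psi)\quad\text{for all }\psi,\qquad h(\psi)=\sum_j\big|\operatorname{Re}(e^{\mathrm i\psi}z_j)\big| .
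$$

It remains to apply the classical perimeter bound for a polygon in a disc. The function $h$ has period $\pi$, and its integral over a period is $2\sum_j|z_j|$. A period splits into $m$ arcs, of lengths $l_j\ge0$, on each of which $h$ is a sinusoid of unit frequency. The integral over such an arc is $2\sin(l_j/2)$ times the value of $h$ at its midpoint. By concavity of the sine,
$$
\sum_j|z_j|\le\Big(\sum_j\sin\frac{l_j}2\Big)\max h\le\theta_m\max h<\operatorname{tr}(SZ),
$$
which is the desired contradiction. ∎
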